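# On the Cost of Proper Learning from Drifting Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study noise-free learning of binary-valued functions from independent examples whose distribution drifts at a rate that may vary from trial to trial. Let $m(u)$ count the past trials since which the permitted drift, in total variation distance, adds up to less than $u$, and let

$$I=\int_0^1\min\Big\{1,\frac{d}{u\,m(u)}\Big\}\,du,\qquad W=\max\{u\le 1: u\,m(u)\le d\}.$$

For each $d\ge1$ we give one class of VC-dimension $d$ on which, for every drift schedule, every proper algorithm can be made to err with probability at least $I-6W\ln(eI/W)$, although the target function is fixed. Conversely, for a fixed target in any class of VC-dimension $d$, every consistent algorithm errs with probability at most $I+21W\ln(eI/W)$. The optimal worst-case error of unrestricted algorithms is $\Theta(W)$. So when the price of properness grows without bound, the worst-case error is $(1+o(1))I$. If the target may move as well, we show that learning the same class properly to accuracy $\epsilon$ at a constant drift rate $\gamma$ requires $\gamma=O(\epsilon^2/(d\log(1/\epsilon)))$. This is the rate that Barve and Long showed to be sufficient for a fixed target.

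## 1 Introduction

In Bartlett's model of a drifting environment [Bar92], a learner meets one random point per trial, guesses its label, and is then told the truth. The points are independent, and their distribution moves by at most $\gamma$ in total variation distance from one trial to the next. Suppose that the labels come from a function in a known class $F$ of VC-dimension $d$. A learner is *proper* if its hypotheses belong to $F$, and *consistent* if they also agree with all the examples seen so far.

Barve and Long [BL97] showed that a rate $\gamma$ of order $\epsilon^2/(d\ln(1/\epsilon))$ is slow enough for every consistent learner to reach mistake probability $\epsilon$. Long [Lon99] later gave a particular algorithm, not required to be proper, that tolerates a rate of order $\epsilon^2/d$. Without drift, a logarithmic loss is unavoidable for some consistent learners [HLW94, AO07], and on some classes for all proper learners [BHMZ20]. Barve and Long raised the question of whether such a lower bound carries over to a drifting environment.

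We determine how much of it carries over. The answer depends on when the drift happens, so we allow each trial its own rate. Let $m(u)$ be the number of past trials since which the permitted drift totals less than $u$, and define

$$W=\max\{u\in(0,1]: u\,m(u)\le d\},\qquad B=\max\{u\in(0,1]: u\,m(u)\le d\ln(e/u)\},$$

$$I=\int_0^1\min\Big\{1,\frac{d}{u\,m(u)}\Big\}\,du .$$

Known arguments lead to the first two quantities. The optimal worst-case mistake probability of an unrestricted learner has order $W$. Analyzing a window of recent examples, as in [HL94, BL97, HKY15], gives a bound of order $B$ for a proper learner.

Our main result is a lower bound in terms of $I$. We construct a class $F_d$ of VC-dimension $d$ such that, for every schedule, every proper learner has mistake probability at least

$$I-6W\ln(eI/W)$$

for some fixed target and some sequence of distributions obeying the schedule. We complement this with an upper bound of $I+21W\ln(eI/W)$ for every consistent learner, with a fixed target in any class of VC-dimension $d$. In the worst case, therefore, the best proper learner and the worst consistent learner both have mistake probability $\Theta(I)$. As $I/W\to\infty$, both have mistake probability $(1+o(1))I$.

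Our second lower bound concerns a target that may move within the class. In that case every proper learner for $F_d$ can be forced to err with probability $B/64$, so the window analysis is tight for every schedule.

The table evaluates the three quantities up to constant factors. In the last three rows the history is taken to be sufficiently long, and in the last row $\alpha$ is small.

| Total drift over the last $i$ trials | Unrestricted ($W$) | Proper, fixed target ($I$) | Proper, moving target ($B$) |
|---|---|---|---|
| $0$, with $n\ge d$ examples | $\frac dn$ | $\frac dn\ln\frac{en}d$ | $\frac dn\ln\frac{en}d$ |
| $\gamma i$, where $d\gamma\le1$ | $\sqrt{d\gamma}$ | $\sqrt{d\gamma}$ | $\sqrt{d\gamma\ln\frac e{d\gamma}}$ |
| $0$ for $i\le N$, then $\Delta\in[\frac dN,1]$ | $\frac dN$ | $\frac dN\ln\frac{eN\Delta}d$ | $\min\{\Delta,\frac dN\ln\frac{eN}d\}$ |
| $\alpha(e^{i\alpha/d}-1)$ | $\alpha$ | $\alpha\ln\ln\frac1\alpha$ | $\alpha\ln\frac1\alpha\,/\ln\ln\frac1\alpha$ |

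The second row shows that the logarithm in Barve and Long's condition can be dropped when the target is fixed, but that no proper learner for $F_d$ can drop it when the target may move. The last row describes an environment that settles down geometrically. There a doubly logarithmic loss appears. We also show that the class of sets of at most $d$ points, which is extremal for consistent learners without drift, does not suffer this loss.

Varying rates have been studied by Hanneke, Kanade and Yang [HKY15] for a moving target under a fixed marginal distribution, and by Mohri and Muñoz Medina [MM12] and Mazzetto and Upfal [MU23] in the agnostic model. We know of no earlier lower bound that separates proper from unrestricted learners in terms of the drift.

Our lower bounds hide the target in a set of probability zero, as Daniely and Shalev-Shwartz [DS14] and Bousquet, Hanneke, Moran and Zhivotovskiy [BHMZ20] did. The new step is to spread this hole along a branch of a tree whose levels drift into the distribution one at a time, the deepest first. The masses are chosen so that the nodes missed by the sample resemble a supercritical percolation, in which many branches look like the target. We analyze this by a second moment calculation of the kind used for percolation on trees [Lyo92] and for detecting planted paths [ACHZ08].

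The upper bound integrates an $\epsilon$-net estimate over the regions that the past has sampled poorly. Its constant comes from using a long second sample, as in Komlós, Pach and Woeginger [KPW92]. The idea that restricting to a small region shrinks the logarithm in a VC bound was used by Simon [Sim15] and Hanneke [Han16].

## 2 Preliminaries

### 2.1 Definitions

Throughout, $X$ is a countable set, $d\ge 1$ is an integer, and $F$ is a class of functions from $X$ to $\{0,1\}$. We write $z_+=\max\{z,0\}$, and $d_{TV}(P,Q)=\sup_U|P(U)-Q(U)|$. For a distribution $P$ on $X\times\{0,1\}$, let $\mathrm{er}_P(h)=P\{(x,y):h(x)\ne y\}$.

We number trials backwards. The current distribution is $P_0$, and the example $(x_i,y_i)$ seen $i$ trials ago was drawn from $P_i$, independently for $i=1,\dots,n$.

A *schedule* is a sequence $\kappa$ of reals $0=\kappa_0\le\kappa_1\le\dots\le\kappa_n$. We call $P_0,\dots,P_n$

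- *$\kappa$-admissible* if $d_{TV}(P_i,P_{i-1})\le\kappa_i-\kappa_{i-1}$ for all $i\ge1$, and
- *$\kappa$-close* if $d_{TV}(P_i,P_0)\le\kappa_i$ for all $i$.

Admissible sequences are close. Our lower bounds use admissible sequences, and our upper bounds assume only closeness. A constant rate $\gamma$ corresponds to admissibility with $\kappa_i=\gamma i$.

The sequence has a *fixed target* in $F$ if one $f^*\in F$ satisfies $\mathrm{er}_{P_i}(f^*)=0$ for all $i$. We then work with the marginals $D_i$ on $X$, which are the same distances apart as the $P_i$. The sequence has a *moving target* in $F$ if for each $i$ some $f_i\in F$ satisfies $\mathrm{er}_{P_i}(f_i)=0$.

A *strategy* maps the $n$ examples to a hypothesis $h:X\to\{0,1\}$, and may depend on the schedule. Its *mistake probability* is $\mathbf E\,\mathrm{er}_{P_0}(h)$. It is *proper* if always $h\in F$. It is *consistent* if it is proper and $h$ agrees with all $n$ examples whenever some member of $F$ does. Our lower bounds average over a random sequence of distributions, so they also hold for randomized strategies.

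For $0<u\le1$, let
$$m(u)=|\{1\le i\le n:\kappa_i<u\}|.$$
Define $W$, $B$ and $I$ as in the introduction, with $d/0=\infty$. The maxima exist because $m$ is bounded, nondecreasing and left-continuous. By monotonicity,

$$m(u)\ge\frac dW\quad(W<u\le1),\qquad\qquad m(u)\ge\frac dB\ln\frac eB\quad(B<u\le 1),\tag{1}$$

and

$$I=W+\int_W^1\frac{d}{u\,m(u)}\,du.\tag{2}$$

For real $s>0$, put $\kappa(s)=\min\{1,\kappa_{\lceil s\rceil}\}$ if $s\le n$, and $\kappa(s)=1$ otherwise. Then for $0<u\le 1$,

$$u\le\kappa(s)\iff m(u)<s.\tag{3}$$

In particular, (1) gives $\kappa(d/W)\le W$.

### 2.2 Tools

We use Sauer's lemma in a form that is valid for all sample sizes.

**Lemma 1 ([Sau72, BEHW89])** *A class of VC-dimension at most $d$ has at most $(e(1+M/d))^d$ restrictions to any $M\ge0$ points.*

We also use the guarantee of the one-inclusion graph strategy.

**Lemma 2 ([HLW94])** *If $\mathrm{VCdim}(F)\le d$, there is a prediction rule, independent of the order of its examples, with the following property. For any finite sequence of examples labelled by a member of $F$, there are at most $d$ positions whose label the rule predicts wrongly when it is given the examples at all the other positions.*

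## 3 Sufficient Conditions

The first theorem shows that the lower bound of Section 4.1 has the right leading term.

**Theorem 3** *Suppose $\mathrm{VCdim}(F)\le d$, and let $P_0,\dots,P_n$ be $\kappa$-close with a fixed target in $F$. Then every consistent strategy has mistake probability at most*
$$I+21W\ln(eI/W).$$

The second supplies the two benchmarks. It is a routine extension to schedules of the methods of [HL94, BL97, Lon99, HKY15], and we prove it for completeness.

**Theorem 4** *Suppose $\mathrm{VCdim}(F)\le d$, and fix a schedule $\kappa$.*

*(a) Some strategy has mistake probability at most $3W$ on all $\kappa$-close sequences with a fixed target in $F$.*

*(b) Some proper strategy has mistake probability at most $12B$ on all $\kappa$-close sequences with a moving target in $F$.*

### 3.1 Sets Missed by the Sample

Let $x_i$ be drawn from $D_i$, independently for $i=1,\dots,n$, and let $\nu=\sum_{i=1}^nD_i$. Thus $\nu(g)$ is the expected number of examples in a set $g$. Call $g$ *missed* if it contains no $x_i$.

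**Lemma 5** *Let $R\subseteq X$, and let $G$ be a family of subsets of $R$ that contains $\emptyset$ and has VC-dimension at most $d$. For every integer $k\ge1$,*
$$\mathbf E\sup\{\nu(g):g\in G\text{ missed}\}\le\Big(1+\frac1k\Big)\,d\,\Big(1+\ln\Big(1+\frac{(k+1)\nu(R)}d\Big)\Big).$$

**Proof:** Form an array whose $i$th row holds $k+1$ independent draws from $D_i$, and obtain $x_i$ by selecting a uniformly random entry of that row. Let $N_i(g)$ count the entries of row $i$ that lie in $g$, and let $N(g)=\sum_iN_i(g)$. Let $N^*$ be the largest value of $N(g)$ over missed $g\in G$.

Given $x_1,\dots,x_n$, the conditional expectation of $N(g)$ is $k\nu(g)$ for each missed $g$. Hence the left hand side of the lemma is at most $\mathbf EN^*/k$.

Now condition on the array instead. A set $g$ is missed with probability
$$\prod_i\Big(1-\frac{N_i(g)}{k+1}\Big)\le e^{-N(g)/(k+1)}.$$
Summing over the distinct restrictions of $G$ to the array, and using Lemma 1, gives
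$$\mathbf E\big[e^{N^*/(k+1)}\mid\text{array}\big]\le\big(e(1+N(R)/d)\big)^d.$$
Since $\mathbf EN(R)=(k+1)\nu(R)$, two applications of Jensen's inequality give
$$\mathbf EN^*\le(k+1)\,d\,\big(1+\ln(1+(k+1)\nu(R)/d)\big).\qquad\square$$

For $s>0$, let
$$R_s=\{x:\nu(x)\le sD_0(x)\}.$$
This is the region in which the whole past is worth at most $s$ draws from the current distribution. The schedule enters the proof only through the next lemma.

**Lemma 6** *If $D_0,\dots,D_n$ is $\kappa$-close, then for all $s>0$ and $k\ge1$,*
$$D_0(R_s)\le(k+1)\,\kappa\big((1+1/k)s\big).$$

**Proof:** Let $j=\lceil(1+1/k)s\rceil$. If $j>n$ or $\kappa_j\ge1$, the claim is trivial. Otherwise,
$$sD_0(R_s)\ge\nu(R_s)\ge\sum_{i=1}^jD_i(R_s)\ge j\,(D_0(R_s)-\kappa_j).$$
So $(1-s/j)D_0(R_s)\le\kappa_j$, and $1-s/j\ge1/(k+1)$. $\square$

**Proof (of Theorem 3):** Let $G$ consist of the sets $\{x:f(x)\ne f^*(x)\}$ for $f\in F$. It contains $\emptyset$ and has VC-dimension at most $d$. The error set of a consistent hypothesis is a missed member of $G$.

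Put $s_0=d/(2W)$. If $x\notin R_{s_0}$ and $D_0(x)>0$, then $\lambda=\nu(x)/D_0(x)$ exceeds $s_0$, and
$$D_0(x)=\nu(x)\int_\lambda^\infty\frac{ds}{s^2}=\int_{s_0}^\infty\nu(x)\mathbf 1[x\in R_s]\,\frac{ds}{s^2}.$$
Lemma 6 with $k=1$ gives $D_0(R_{s_0})\le2\kappa(d/W)\le 2W$. Therefore every set $g$ satisfies

$$D_0(g)\le2W+\int_{s_0}^\infty\nu(g\cap R_s)\,\frac{ds}{s^2}.\tag{4}$$

Let $k=\lceil I/W\rceil$ and $\beta=1+1/k$. For $s\ge s_0$, we use $\nu(R_s)\le sD_0(R_s)$, Lemma 6 and $d=2s_0W$ to get
$$1+\frac{(k+1)\nu(R_s)}d\le1+\frac{(k+1)^2}2\cdot\frac s{s_0}\cdot\frac{\kappa(\beta s)}W\le(k+1)^2\,\frac s{s_0}\max\Big\{1,\frac{\kappa(\beta s)}W\Big\}.$$
By (3),
$$\ln\max\Big\{1,\frac{\kappa(\beta s)}W\Big\}=\int_W^1\mathbf 1[m(u)<\beta s]\,\frac{du}u.$$
Lemma 5, applied to $\{g\cap R_s:g\in G\}$, now yields
$$\mathbf E\sup_{g\in G\text{ missed}}\nu(g\cap R_s)\le\beta d\Big(1+2\ln(k+1)+\ln\frac s{s_0}+\int_W^1\mathbf 1[m(u)<\beta s]\,\frac{du}u\Big).$$

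We substitute this into (4). The integrals that arise are
$$\int_{s_0}^\infty\frac{ds}{s^2}=\int_{s_0}^\infty\ln\frac s{s_0}\,\frac{ds}{s^2}=\frac{2W}d,\qquad\int_{s_0}^\infty\mathbf 1[m(u)<\beta s]\,\frac{ds}{s^2}\le\frac\beta{m(u)}.$$
By (2), the mistake probability is thus at most
$$2W+4\beta W(1+\ln(k+1))+\beta^2(I-W).$$
Here $\beta\le2$ and $k+1\le3I/W$. Also $\beta^2\le1+3/k$, so $\beta^2(I-W)\le I+2W$. The total is at most
$$I+12W+8W\ln(3I/W)\le I+21W\ln(eI/W).\qquad\square$$

**Proof (of Theorem 4):** (a) We may assume $W<1$. Let $j=\lceil d/W\rceil$. By (1), $j\le n$ and $\kappa_j\le W$. Run the rule of Lemma 2 on the $j$ most recent examples.

Draw $x_0$ from $D_0$. For $0\le i\le j$, let $M_i$ be the event that the rule errs on $x_i$ when given the other $j$ labelled points. Exchanging coordinates $0$ and $i$ turns $M_0$ into $M_i$, and moves the product distribution by at most $2\kappa_i$. So $\Pr(M_0)\le\Pr(M_i)+2W$. Averaging over $i$ gives $\Pr(M_0)\le d/(j+1)+2W\le3W$.

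(b) We may assume $B<1$. Let $j=\lceil(d/B)\ln(e/B)\rceil$. By (1), $j\le n$ and $\kappa_j\le B$. Let $N(f)$ be the number of errors of $f$ on the $j$ most recent examples, and output an $h\in F$ minimizing it. Let $N'(f)$ be the same count on an independent copy of these examples.

Fix both samples, and swap each example with its copy independently with probability $1/2$. For fixed $f$, each pair contributes to the expectation of $e^{(N'(f)-2N(f))/3}$ a factor equal to $1$, $e^{-1/3}$ or $(e^{1/3}+e^{-2/3})/2$. None of these exceeds $1$. By Lemma 1 and Jensen's inequality,
$$\mathbf E\sup_{f\in F}\Big(\sum_{i=1}^j\mathrm{er}_{P_i}(f)-2N(f)\Big)\le\mathbf E\sup_{f\in F}\big(N'(f)-2N(f)\big)\le3d\ln\big(e(1+2j/d)\big).$$
We have $\mathbf EN(h)\le\mathbf EN(f_0)\le jB$, and $\mathrm{er}_{P_0}(h)\le\mathrm{er}_{P_i}(h)+B$ for $i\le j$. Hence
$$\mathbf E\,\mathrm{er}_{P_0}(h)\le3B+\frac{3d}j\ln\big(e(1+2j/d)\big).$$
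The function $\ln(e(1+2y))/y$ is decreasing. At $y=\ln(e/B)/B\le B^{-2}$ it is at most $3B$. So the right hand side is at most $12B$. $\square$

## 4 Necessary Conditions

All of our lower bounds use one class. Its domain consists of the nodes of $d$ disjoint infinite rooted binary trees, together with an extra point $o$. Roots are on level $1$, so level $j$ of a tree has $2^{j-1}$ nodes. A *branch* is an infinite downward path from a root. A function in $F_d$ is specified by one branch in each tree. It equals $1$ on the nodes of these branches and $0$ elsewhere.

No two nodes of one tree are shattered. If they are incomparable they cannot both be labelled $1$, and otherwise a $1$ on the descendant forces a $1$ on the ancestor. The point $o$ is always labelled $0$. On the other hand, a set containing one child of each root is shattered. Hence $\mathrm{VCdim}(F_d)=d$.

In the hard instances for proper learners, the target's branches have probability zero, so every observed label is $0$. A proper learner must nevertheless name a branch in each tree, and it pays for all the mass on the branches that it names. Its task is to locate a hole in the distribution. The following lemma bounds its chance of doing so.

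**Lemma 7** *Let $\mu_1,\dots,\mu_n$ be finite measures on $X$, let $\theta\ge0$, and let $\mathcal A_1,\dots,\mathcal A_T$ be disjoint, finite, nonempty families of finite subsets of $X$. For each set $a$ in these families, let $D_1^a,\dots,D_n^a$ be probability distributions. Suppose that*

- *$D_i^a(x)\le\mu_i(x)$ for all $x$, with equality when $x\notin a$,*
- *$\sum_{i=1}^n(\mu_i(x)-D_i^a(x))\le\theta$ for all $x$, and*
- *for each $\tau$, if $a,a'$ are independent and uniform in $\mathcal A_\tau$, then $\mathbf E\,e^{\theta|a\cap a'|}\le V$.*

*Choose $\tau$ uniformly, then $a$ uniformly from $\mathcal A_\tau$, and then each $x_i$ independently from $D_i^a$. Any function $\hat\tau$ of $x_1,\dots,x_n$ equals $\tau$ with probability at most $\sqrt{V/T}$.*

**Proof:** Write $\mu_i(X)=1+\pi_i$, and put $Q_i=\mu_i/(1+\pi_i)$ and $Q=\prod_iQ_i$. Let $L_a$ be the density of $\prod_iD_i^a$ with respect to $Q$. The measure $\xi_i^a=\mu_i-D_i^a$ is supported on $a$ and has total mass $\pi_i$.

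Fix $a$ and $a'$. With sums taken over the support of $\mu_i$, let
$$\sigma_i=\sum_x\frac{\xi_i^a(x)\,\xi_i^{a'}(x)}{\mu_i(x)}.$$
Since $\xi_i^{a'}\le\mu_i$, we have $\sigma_i\le\xi_i^a(a\cap a')\le\pi_i$. Expanding the product,
$$\sum_x\frac{D_i^a(x)D_i^{a'}(x)}{Q_i(x)}=(1+\pi_i)(1-\pi_i+\sigma_i)=1+\sigma_i-\pi_i(\pi_i-\sigma_i)\le e^{\sigma_i}.$$
Multiplying over $i$ gives $\mathbf E_Q[L_aL_{a'}]\le e^{\theta|a\cap a'|}$.

Let $\bar L_\tau$ be the average of $L_a$ over $a\in\mathcal A_\tau$. Then $\mathbf E_Q\bar L_\tau^2\le V$. By the Cauchy–Schwarz inequality, the probability of a correct guess is
$$\frac1T\sum_\tau\mathbf E_Q\big[\bar L_\tau\mathbf 1[\hat\tau=\tau]\big]\le\frac1T\Big(\sum_\tau\mathbf E_Q\bar L_\tau^2\Big)^{1/2}\Big(\sum_\tau Q(\hat\tau=\tau)\Big)^{1/2}\le\sqrt{V/T}.\qquad\square$$

### 4.1 A Fixed Target

Fix a schedule with $I>6W\ln(eI/W)$, since otherwise the bound we seek is trivial. Set
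$$\delta=W/I,\qquad\theta=(1-\delta)\ln2,\qquad u_j=2^jW.$$
Let $2^r$ be the least power of two that is at least $3/\delta^3$, so that $2^{r+1}\le12/\delta^3$. By (1), the part of the integral $I$ that comes from $u\le u_{r+1}$ is at most

$$W+W\ln2^{r+1}\le W\big(4+3\ln(I/W)\big)<I.\tag{5}$$

Hence $u_{r+1}<1$. Let $J\ge r+1$ be the largest integer with $u_J\le1$.

Only levels $r+1,\dots,J$ will carry mass. Level $j$ drifts in while the drift still to come falls from $u_j$ to $u_{j-1}$. For these $j$, put
$$p_j=\frac{\theta}{m(u_j)},$$
and let $\phi_j(v)$ be the fraction of the interval $[u_{j-1},u_j]$ that lies above $v$. Given a target $f^*\in F_d$, define $D_0,\dots,D_n$ as follows.

1. A node on level $j\in\{r+1,\dots,J\}$ that is off the target's branches has probability $p_j\phi_j(\kappa_i)$ under $D_i$.
2. All other nodes have probability $0$.
3. The remaining probability is placed on $o$.

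The probability of $o$ does not depend on the target.

**Lemma 8** *These rules define a $\kappa$-admissible sequence of distributions. For $r<j\le J$ we have $\sum_{i=1}^np_j\phi_j(\kappa_i)\le\theta$. Moreover,*
$$d\sum_{j=r+1}^Jp_j\ge(1-\delta)\big(I-4W-3W\ln(I/W)\big).$$

**Proof:** By (1), $p_j\le W/d$. So the total mass on level $j$ of the $d$ trees under $D_0$ is at most $2^{j-1}W=u_j-u_{j-1}$. These lengths sum to less than $1$, so the distributions are well defined.

Passing from $D_{i-1}$ to $D_i$ only moves mass from nodes to $o$. The mass that leaves level $j$ is at most the length of $[u_{j-1},u_j]\cap[\kappa_{i-1},\kappa_i]$. Summing over $j$ proves admissibility.

Next, $\phi_j(\kappa_i)$ is at most $1$, and it vanishes unless $\kappa_i<u_j$. Hence $\sum_ip_j\phi_j(\kappa_i)\le p_jm(u_j)=\theta$.

Finally, since $m$ is nondecreasing,
$$d\,p_j=(1-\delta)\frac{d\ln2}{m(u_j)}\ge(1-\delta)\int_{u_j}^{\min\{u_{j+1},1\}}\frac{d}{u\,m(u)}\,du.$$
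These intervals cover $[u_{r+1},1]$, and (5) bounds the rest of $I$. $\square$

Each node is thus sampled slightly fewer than $\ln 2$ times in expectation, or less often still. The next proof shows that this is rare enough to hide a branch of a binary tree.

**Theorem 9** *For every schedule $\kappa$ and every proper strategy for $F_d$, there is a $\kappa$-admissible sequence with a fixed target in $F_d$ on which the mistake probability is at least*
$$I-6W\ln(eI/W).$$

**Proof:** We may assume that the bound is positive, and use the construction above. In each tree independently, choose the target's branch uniformly down to level $J$, and continue it in any fixed way.

Consider one tree, and condition on the target's branches in the others. Level $r+1$ has $T=2^r$ nodes. Let $\mathcal A_\tau$ be the family of downward paths from the $\tau$th of them to level $J$, and let $a$ be the part of the target's branch on these levels. Write $D_i^a$ for the resulting distributions. Let $\mu_i$ be obtained from $D_i^a$ by adding mass $p_j\phi_j(\kappa_i)$ to the node of $a$ on level $j$, for each $j$. Then $\mu_i$ does not depend on $a$. The first hypothesis of Lemma 7 holds by construction, and the second holds by Lemma 8.

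Two independent uniform paths from $\mathcal A_\tau$ share their top node, and they share exactly $\ell$ nodes with probability at most $2^{1-\ell}$. Therefore
$$\mathbf E\,e^{\theta|a\cap a'|}\le\sum_{\ell\ge1}2^{1-\ell}\,2^{(1-\delta)\ell}=\frac2{2^\delta-1}\le\frac3\delta.$$

All labels are $0$, so the hypothesis is a function of $x_1,\dots,x_n$. By Lemma 7, its branch in this tree meets level $r+1$ at the same node as the target's with probability at most $\sqrt{3/(\delta2^r)}\le\delta$. When it does not, the two branches are disjoint from that level down. The hypothesis then errs on a part of this tree that has probability $\sum_jp_j$ under $D_0$.

Sum over the $d$ trees and apply Lemma 8. The mistake probability, averaged over the target, is at least
$$(1-\delta)^2\big(I-4W-3W\ln(I/W)\big)\ge I-6W-3W\ln(I/W),$$
where we used $2\delta I=2W$. Some target does at least as badly as the average. $\square$

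When $I$ is comparable to $W$, the standard argument of [EHKV89, Bar92] suffices.

**Lemma 10** *For every schedule $\kappa$ and every strategy, proper or not, there is a $\kappa$-admissible sequence with a fixed target in $F_d$ on which the mistake probability is at least $W/8$.*

**Proof:** Take one child of each root, and choose a target that labels these $d$ nodes by independent fair coins. Let $D_i$ give each of them probability $(W/2-\kappa_i)_+/d$, and put the rest on $o$. This sequence is admissible. Each of the nodes appears in the sample with probability at most $m(W)W/(2d)\le1/2$. If it does not appear, it is misclassified with probability $1/2$. The nodes have total probability $W/2$ under $D_0$. $\square$

**Corollary 11** *For any schedule, consider the worst-case mistake probability over admissible sequences with a fixed target in $F_d$. For the best proper strategy, and for every consistent strategy, it lies between $I/512$ and $22I$, and it differs from $I$ by at most $21W\ln(eI/W)$. For the best unrestricted strategy it lies between $W/8$ and $3W$.*

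**Proof:** Theorem 9 gives at least $I/2$ when $I\ge64W$, and Lemma 10 gives at least $I/512$ otherwise. Theorem 3 gives at most $22I$, because $\ln(ez)\le z$. The other claims restate Theorems 3, 4(a) and 9 and Lemma 10. $\square$

For the worst consistent strategy, the lower bound also applies to halfspaces, by a known embedding of trees (see [AMY16]). The constructions use only finitely many levels. Cut each tree off below them, and place its leaves in order on a circle, writing a leaf as $(\cos\psi,\sin\psi,1)$. The leaves under a node form an arc. So the node can be represented by a vector in $\mathbb R^3$ whose inner product is positive with exactly those leaves. Give each tree its own three coordinates, and send $o$ to the origin. The truncated functions of $F_d$ are then restrictions of open homogeneous halfspaces in $\mathbb R^{3d}$. A consistent strategy that prefers these halfspaces obeys the lower bounds of Corollary 11.

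Without drift, the sets of at most $d$ points already give a lower bound of the right order for consistent strategies [AO07]. Under drift they do not. Take $\kappa_i=\alpha(e^{i\alpha/d}-1)$, with $0<\alpha\le1$ and $n$ so large that $\kappa_n\ge1$. Then
$$m(u)=\lceil(d/\alpha)\ln(1+u/\alpha)\rceil-1.$$
As $\alpha\to0$, we get $W=\Theta(\alpha)$ and $I=(1+o(1))\,\alpha\ln\ln(1/\alpha)$. By Corollary 11, the last expression is also the optimal proper mistake probability for $F_d$.

**Proposition 12** *Let $F$ consist of the indicator functions of sets of at most $d$ points. For the schedule above, every consistent strategy has mistake probability at most $19\alpha$ on every $\kappa$-close sequence with a fixed target in $F$.*

**Proof:** A consistent hypothesis errs on at most $2d$ points, all of them missed. Let $p=4\alpha/d$. Points with $D_0(x)\le p$ contribute at most $8\alpha$ to its error.

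A point with $D_0(x)>p$ is missed with probability at most
$$e^{-\nu(x)}\le e^{-p\nu(x)/D_0(x)}=\int_0^\infty pe^{-ps}\,\mathbf 1[x\in R_s]\,ds.$$
Since $\kappa(s)\le e\alpha e^{s\alpha/d}$, Lemma 6 with $k=1$ gives $D_0(R_s)\le2e\alpha e^{ps/2}$. So the expected mass of the missed points of this kind is at most
$$\int_0^\infty pe^{-ps}D_0(R_s)\,ds\le4e\alpha<11\alpha.\qquad\square$$

### 4.2 A Moving Target

With a fixed target the hole never changes, so the decoys must drift in. With a moving target the decoys can stay where they are and only the hole has to move, which takes much less drift.

**Theorem 13** *For every schedule $\kappa$ and every proper strategy for $F_d$, there is a $\kappa$-admissible sequence with a moving target in $F_d$ on which the mistake probability is at least $B/64$.*

**Proof:** Let $N$ be the least power of two that is at least $16/B$, and let $p=1/(dN)$. In each tree we use only the level with $N$ nodes. Call its first node the *old hole*. Choose the *new hole* uniformly from the other $N-1$ nodes, independently for each tree. Under $D_i$,

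1. each old hole has probability $p(1-N\kappa_i)_+$,
2. each new hole has probability $p\min\{1,(N\kappa_i-1)_+\}$,
3. each other node of the level has probability $p$, and the rest is placed on $o$.

Every label is $0$.

As $\kappa_i$ runs from $0$ to $1/N$, mass passes from the old holes to $o$ at total rate $dpN=1$. As it runs from $1/N$ to $2/N$, mass passes from $o$ to the new holes at the same rate. Beyond that nothing changes. So the sequence is admissible. For each $i$, either all the new holes or all the old holes have probability $0$, and branches through those holes give a member of $F_d$ with error $0$.

Consider one tree, and condition on the new holes in the others. Apply Lemma 7 with $T=N-1$, where each family contains just the singleton of one possible new hole. Let $\mu_i$ be $D_i$ with the mass of this tree's new hole raised to $p$. It does not depend on where that hole is, and it differs from $D_i$ only if $\kappa_i<2/N$. Since
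$$p\,m(2/N)\le p\,m(B)\le\frac{\ln(e/B)}{NB}\le\ln\frac eB,$$
we may take $\theta=\ln(e/B)$ and $V=e/B$. As $T\ge15/B$, the learner's branch passes through the new hole with probability at most $\sqrt{e/15}<1/2$. Every other node of the level has probability $p$ under $D_0$.

Summing over the trees, the average mistake probability is at least $dp/2=1/(2N)\ge B/64$. $\square$

In particular, suppose that $\epsilon\le1/65$, and that some proper strategy for $F_d$ has mistake probability at most $\epsilon$ for every moving target at the constant rate $\gamma$. Then $B<65\epsilon$. Since $m(u)\le u/\gamma$, the definition of $B$, applied at $u=65\epsilon$, gives
$$\gamma<\frac{(65\epsilon)^2}{d\ln\big(e/(65\epsilon)\big)}.$$

## 5 Conclusion

For every drift schedule, we have found the worst-case mistake probability of proper, noise-free learning over classes of VC-dimension $d$. It is $\Theta(I)$ for a fixed target, with leading constant $1$ as $I/W\to\infty$, and it is $\Theta(B)$ for a moving target.

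We do not know whether the term $W\ln(eI/W)$ in Theorems 3 and 9 can be replaced by $O(W)$. Nor have we determined the leading constant for a moving target.

Our lower bounds for proper learners concern one class. Proposition 12 shows that two classes that are equally hard for consistent learners without drift can differ by an unbounded factor with drift. It would be interesting to know whether a class must contain deep trees in order to incur the full cost $I$ on every schedule.
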